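\documentclass[conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Four Redundant Joints Suffice for Global Cartesian Control on Connected Matrix Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Cartesian velocity law can be globally stable on a Lie group and still be impossible to execute, because the mechanism that carries it out meets singular configurations. We show that a bounded amount of redundancy removes this obstacle. For every connected matrix Lie group of dimension $d$, we construct a serial chain with at most $d+4$ joints and a causal switching controller that follow every Cartesian velocity command exactly, for all time. Here a joint may be any one-parameter subgroup, and joint limits and collisions are not modeled. The ratio of joint speed to commanded speed is bounded over each compact set of poses. The chain may start in any configuration, at the cost of one initial self-motion. On groups with a surjective exponential map, this yields global exponential tracking from every joint configuration. For $SO(N)$, $SE(N)$ and $GL_0(N,\R)$, $d+2$ joints suffice. Unless the maximal compact subgroup is a torus, $d$ joints never suffice, and no number of joints permits a controller that depends continuously on the command.
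\end{abstract}

\section{Introduction}

Camera gimbals, robot arms and parameterized quantum circuits all produce an element of a Lie group by composing elementary motions. The task is specified on the group, but only the parameters of the elementary motions, the \textit{joints}, can be actuated. A Cartesian controller must therefore choose a velocity on the group and then find joint rates that produce it.

Prabhu, Saxena and Sastry \cite{PSS} treated the first step. Their logarithmic feedback tracks a reference exponentially from every initial pose when the exponential map is surjective. For the second step they apply the pseudoinverse of the Jacobian, so on an actual mechanism the guarantee lasts only until the Jacobian loses rank. On $SO(3)$ this failure is gimbal lock, and the classical remedy is a fourth gimbal. How many extra joints are needed on a general Lie group? One might expect the number to grow with the dimension. The Jacobian of the Euler angles on $SO(N)$, for instance, has rank $N-1$ at the zero configuration, while the group has dimension $N(N-1)/2$.

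We prove that the number is at most four, for every connected matrix Lie group. A suitably designed chain with $\dim G+4$ joints can execute any velocity command exactly, with no preview, and with joint speed bounded by a multiple of the commanded speed. The multiple is constant on compact groups and locally bounded otherwise. The four extra joints move in two locked pairs, through an arbitrarily small range. From an arbitrary initial configuration, the chain first performs one self-motion, during which the pose does not change. For rotation and rigid motion groups of any dimension, two extra joints are enough. Unless the maximal compact subgroup is a torus, we also show that one extra joint is necessary and that the controller cannot be continuous. These are kinematic results, in which any one-parameter subgroup may serve as a joint.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:background} collects the facts that we cite. We state the problem in Section \ref{sec:formulation}, build the chain in Sections \ref{sec:core} and \ref{sec:circles}, and build the controller in Section \ref{sec:controller}. The main theorem and its consequence for tracking are in Section \ref{sec:global}, and the lower bounds are in Section \ref{sec:necessity}. Section \ref{sec:examples} gives the sharper counts for rotations and rigid motions.

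\section{Related Work} \label{sec:related}

Jacobian-based rate control is due to Whitney \cite{Whitney}, the use of self-motion for secondary goals to Li\'egeois \cite{Liegeois}, and the product of exponentials model to Brockett \cite{Brockett}. Damped inverses keep the joint rates bounded near a singularity, but give up exact tracking to do so \cite{Nakamura}.

Redundancy does not remove the singular configurations themselves. Hollerbach \cite{Hollerbach} and Gottlieb \cite{Gottlieb} showed that a revolute wrist has them however many joints it has. Baker and Wampler \cite{BakerWampler} found topological obstructions to broad classes of tracking algorithms, and Pave\v{s}i\'c \cite{Pavesic} surveys this subject. Our Theorem \ref{thm:necessity} is an argument of Gottlieb's type, applied to controllers that may have memory and preview. Wiedmann et al. \cite{Wiedmann} discuss gimbal lock for products of exponentials on $SU(N)$, and obtain nonsingular parameterizations by leaving that class of maps.

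The closest positive results concern $SO(3)$, where a wrist with four axes can be steered around its singularities \cite{Long}. We know of no earlier bound on the required redundancy that is independent of the group.

Our construction starts from generalized Euler angles, which go back to Hurwitz \cite{Hurwitz}. Their construction on compact groups by Cartan decomposition is developed by Cacciatori, Dalla Piazza and Scotti \cite{CDS}. The key step, Lemma \ref{lem:circle}, combines the finiteness theorem of Brion and Vinberg for spherical varieties \cite{Brion,Vinberg} with a generic translation in the spirit of Kleiman \cite{Kleiman}. The use of hysteresis to overcome a topological obstruction is standard in attitude control \cite{Mayhew}.

\section{Mathematical Background} \label{sec:background}

Throughout, $G$ is a connected matrix Lie group of dimension $d$, and $|\cdot|$ is a Euclidean norm on its Lie algebra $\mathfrak g$. If $G$ is compact, we take this norm to be $\Ad$-invariant and write $\dist$ for the resulting bi-invariant distance. Let $\T=\R/2\pi\mathbb Z$. A \textit{circle} in a group is a smooth homomorphism from $\T$ into it.

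\subsection{Serial Chains}

A \textit{chain} with $n$ joints is a map
\begin{equation}
 F(\theta)=e^{\theta_1X_1}\cdots e^{\theta_nX_n},\qquad X_i\in\mathfrak g,\quad\theta\in\R^n .
\end{equation}
We call $\theta$ the configuration and $F(\theta)$ the pose. Joint $i$ is \textit{revolute} if $e^{2\pi X_i}=I$, and its angle may then be taken in $\T$. The body Jacobian $J(\theta):\R^n\to\mathfrak g$ is defined by $F^{-1}\dot F=J(\theta)\dot\theta$. A configuration is \textit{singular} if $J(\theta)$ is not onto, and its image is then a \textit{singular pose}. A \textit{self-motion} is a path of configurations along which $F$ is constant.

\subsection{Semialgebraic Sets}

A compact matrix group is a real algebraic set, and a revolute chain is polynomial in the sines and cosines of its angles. We may therefore use the following facts \cite{BCR}.
\begin{itemize}
\item[(S1)] The polynomial image of a semialgebraic set of dimension $m$ is semialgebraic of dimension at most $m$. The dimension is at most $m-1$ if every nonempty fiber has positive dimension.
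\item[(S2)] A semialgebraic subset of positive codimension in a compact connected group lies in the zero set of a real polynomial that does not vanish on the whole group.
\item[(S3)] Removing a closed semialgebraic set of codimension at least two from a connected open subset of such a group leaves a connected dense subset.
\item[(S4)] A compact real algebraic set has finitely many connected components. Two points of one component can be joined within it by a path whose length is bounded in terms of the ambient dimension, the degree of the equations and the radius of a ball containing the set \cite{DK}.
\end{itemize}

\subsection{Symmetric Subgroups}

A \textit{symmetric subgroup} of a compact connected group $H$ is the identity component of the fixed group of an involutive automorphism. Two examples are the diagonal in $H=G\times G$, and $SO(p)\times SO(N-p)$ in $H=SO(N)$. We need two facts about them.

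\begin{itemize}
\item[(K1)] A compact connected $G$ has an involution that inverts a maximal torus $A$, and the corresponding symmetric subgroup $L$ satisfies $G=LAL$. The algebra $\mathfrak g$ is the direct sum of $\mathfrak a$ and one plane for each positive root $\alpha$. For $Y\in\mathfrak a$, the map $\Ad_{e^Y}$ rotates this plane by the angle $\alpha(Y)$. The algebra $\mathfrak l$ has a basis consisting of one vector $P_\alpha$ from each plane \cite{Helgason,CDS}.
\item[(K2)] Let $W$ be a finite dimensional complex representation of $H$, and let $w\in W\setminus\{0\}$ be fixed by a symmetric subgroup $L$. Let $\mathcal Y$ be the closure in the projective space $\mathbb P(W)$ of the orbit of $[w]$ under the complexified group $H_\C$. Then a maximal torus of $H$ has finitely many fixed points in $\mathcal Y$.
\end{itemize}

We recall why (K2) holds. A Borel subgroup of $H_\C$ has a dense orbit in $H_\C/L_\C$ \cite[\S26]{Timashev}, and hence in $\mathcal Y$. It follows that $\mathcal Y$ consists of finitely many $H_\C$-orbits \cite{Brion,Vinberg}. The maximal tori of a stabilizer are conjugate, so the finite Weyl group acts transitively on the torus fixed points in each orbit.

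\subsection{Noncompact Groups}

Let $K$ be a maximal compact subgroup of $G$, which is necessarily connected. There are $D_1,\dots,D_p\in\mathfrak g$, with $p=d-\dim K$, such that
\begin{equation} \label{eq:iwasawa}
 \R^p\times K\to G,\qquad (s,h)\mapsto e^{s_1D_1}\cdots e^{s_pD_p}h
\end{equation}
is a diffeomorphism. Indeed, $G$ is a semidirect product of a simply connected solvable group and a reductive group \cite[Ch.~XVIII]{Hochschild}. The Iwasawa decomposition of the second factor gives a diffeomorphism $S\times K\to G$, where $S$ is a simply connected solvable subgroup. Such a group has global canonical coordinates of the second kind \cite[\S3.18]{Varadarajan}.

\section{Cartesian Control with Bounded Redundancy}

\subsection{Problem Formulation} \label{sec:formulation}

A \textit{command} is a measurable, locally bounded function $u:[0,\infty)\to\mathfrak g$. A controller \textit{executes all commands} from $\theta_0$ if it assigns to each command a locally Lipschitz path $\theta(t)$ with
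\begin{equation} \label{eq:execute}
 \theta(0)=\theta_0,\qquad J(\theta(t))\,\dot\theta(t)=u(t)\quad\text{for a.e. }t .
\end{equation}
The pose $g=F(\theta)$ then obeys $\dot g=gu$, which is the system studied in \cite{PSS}. The controller is \textit{causal} if, for every $t$, the restriction of $\theta$ to $[0,t]$ depends only on that of $u$.

\begin{definition} \label{def:lockfree}
A chain is \textit{lock-free} if there is a set of \textit{ready} configurations with the following properties.
\begin{itemize}
\item[(i)] From each ready configuration, a causal controller executes all commands with
\begin{equation} \label{eq:speed}
 |\dot\theta|\le C(F(\theta))\,|u| \quad\text{a.e.},
\end{equation}
where $C$ is a fixed function on $G$ that is bounded on compact sets.
\item[(ii)] Every configuration is joined to a ready one by a self-motion, and the lengths of these self-motions are uniformly bounded.
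\end{itemize}
\end{definition}

A lock-free chain may have singular configurations, but it can leave all of them and no command can force it back into one. Our goal is to find lock-free chains with few joints. Because of \eqref{eq:iwasawa}, the difficulty lies in the compact case, so we assume that $G$ is compact until Section \ref{sec:global}.

\subsection{A Core with Few Singular Poses} \label{sec:core}

The singular poses of a chain with $d$ joints can form walls of codimension one. Euler angles do better.

\begin{definition}
A \textit{core} is a surjective revolute chain $E:\T^d\to G$, together with a compact semialgebraic set $\Sigma\subset G$ that contains its singular poses and is empty or has codimension at least two.
\end{definition}

\begin{lemma} \label{lem:core}
Every compact connected $G$ has a core.
\end{lemma}

\begin{proof}
We use induction on $d$. A torus has a core with $\Sigma$ empty. Otherwise take $L$ and $A$ from (K1), so that $2\dim L+\dim A=d$, and consider
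\begin{equation}
 \mu:L\times A\times L\to G,\qquad \mu(l,a,l')=lal' .
\end{equation}
Up to translations, the image of the differential of $\mu$ is $\Ad_a^{-1}\mathfrak l+\mathfrak a+\mathfrak l$. For $a=e^Y$, this is all of $\mathfrak g$ unless $\sin\alpha(Y)=0$ for some root $\alpha$.

For each $\alpha$, this condition defines an algebraic subset of $L\times A\times L$ of dimension $d-1$. On that subset $\Ad_a^{-1}P_\alpha=\pm P_\alpha$. Thus $\mu$ is constant along the curves
\begin{equation}
 t\mapsto\big(le^{tP_\alpha},\ a,\ e^{\mp tP_\alpha}l'\big),
\end{equation}
which stay in the subset. By (S1), the critical values of $\mu$ have dimension at most $d-2$.

Let $(E_L,\Sigma_L)$ be a core for $L$, and let $E_A$ be a nonsingular core for $A$. The chain
\begin{equation}
 E(\vartheta',\vartheta'',\vartheta''')=E_L(\vartheta')E_A(\vartheta'')E_L(\vartheta''')
\end{equation}
has $d$ joints and is surjective. Each of its singular poses is a critical value of $\mu$, or lies in $\Sigma_LAL$ or in $LA\Sigma_L$. All three sets are compact and semialgebraic, with dimension at most $d-2$. We take $\Sigma$ to be their union.
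\end{proof}

\subsection{Two Circles That Avoid the Singular Poses} \label{sec:circles}

We will add joints that move the pose of the core over a surface while the overall pose stays fixed. A typical surface meets $\Sigma$ in finitely many points. That is not enough here. The command chooses the overall pose, so it chooses the surface from a $d$-parameter family, and we need finiteness for \textit{every} member of that family.

Let $H$ be a compact connected matrix group. Call $Z\subset H$ \textit{admissible} if it is a finite union of compact semialgebraic pieces, each invariant under right multiplication by some symmetric subgroup. The subgroup may differ from piece to piece.

\begin{lemma} \label{lem:circle}
If $Z\subset H$ is admissible and has positive codimension, then there is a circle $c$ in $H$ such that, for every $x\in H$, the set $\{\phi\in\T:c(\phi)x\in Z\}$ is finite.
\end{lemma}

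\begin{proof}
Suppose first that there is one piece, so that $ZL=Z$ for a symmetric subgroup $L$. Take a polynomial $f_0$ from (S2) and put
\begin{equation}
 f(h)=\int_L f_0(hl)^2\,dl .
\end{equation}
This is a nonzero polynomial function on $H$ that vanishes on $Z$ and is right $L$-invariant.

Let $V$ be the complex span of the left translates of $f$, which is finite dimensional. Let $W=V^*$ be the dual representation, and let $w\in W$ be evaluation at the identity. Then $hw$ is evaluation at $h$. Hence $w$ is nonzero and fixed by $L$, and
\begin{equation}
 f(h)=\langle f,hw\rangle .
\end{equation}

Fix a maximal torus $T\subset H$. By (K2), it has finitely many fixed points $[y_1],\dots,[y_r]$ in the orbit closure $\mathcal Y$ of $[w]$. The translates of $f$ span $V$, so none of the analytic functions $h\mapsto\langle f,hy_j\rangle$ vanishes identically on $H$. Thus, for all $h_0$ in a dense open subset of $H$,
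\begin{equation} \label{eq:generic}
 \langle f,h_0y_j\rangle\ne0,\qquad j=1,\dots,r .
\end{equation}
Choose a circle $c_0$ in $T$ on which the distinct weights of $W$ restrict to distinct characters. This only requires its generator to avoid finitely many hyperplanes. Set $c=h_0c_0h_0^{-1}$.

Now let $x\in H$ be arbitrary. Write
\begin{equation}
 h_0^{-1}xw=\sum_{m\le M}w_m,\qquad c_0(\phi)w_m=e^{im\phi}w_m,
\end{equation}
where the sum is finite and $w_M\ne0$. By the choice of $c_0$, the vector $w_M$ is a weight vector for $T$. The points $[\sum_m z^mw_m]$ with $z\in\C\setminus\{0\}$ lie in the $H_\C$-orbit of $[w]$, and they tend to $[w_M]$ as $z\to\infty$. So $[w_M]$ is one of the points $[y_j]$. By \eqref{eq:generic}, the trigonometric polynomial
\begin{equation}
 f(c(\phi)x)=\sum_{m\le M}e^{im\phi}\langle f,h_0w_m\rangle
\end{equation}
has a nonzero leading coefficient. It therefore has finitely many zeros.

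If there are several pieces, we use the same $T$ for all of them. The conditions on $h_0$ and $c_0$ can then be met for all pieces at once.
\end{proof}

\begin{lemma} \label{lem:two}
If $Z\subset H$ is admissible and has codimension at least two, then there are circles $c_1,c_2$ in $H$ such that, for every $x\in H$, the set
\begin{equation} \label{eq:finite}
 \{(\phi_1,\phi_2)\in\T^2:\ c_1(\phi_1)c_2(\phi_2)x\in Z\}
\end{equation}
is finite.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:circle} to $Z$ to obtain $c_1$. The set $Z_1=c_1(\T)Z$ is admissible, since left multiplication preserves right invariance. It has positive codimension by (S1). Apply Lemma \ref{lem:circle} to $Z_1$ to obtain $c_2$.

A pair in \eqref{eq:finite} satisfies $c_2(\phi_2)x\in Z_1$, which leaves finitely many values of $\phi_2$. For each of these, the choice of $c_1$ leaves finitely many values of $\phi_1$.
\end{proof}

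\subsection{The Switching Controller} \label{sec:controller}

Take a core $(E,\Sigma)$ with $\Sigma$ nonempty, and attach $q$ revolute \textit{trim joints} at its ends. With trim angles $\psi\in\T^q$, the resulting chain has the form
\begin{equation} \label{eq:trimmed}
 F(\psi,\vartheta)=a(\psi)^{-1}E(\vartheta)\,b(\psi).
\end{equation}
Its pose is $g$ exactly when the pose of the core is
\begin{equation}
 x(\psi,g)=a(\psi)\,g\,b(\psi)^{-1}.
\end{equation}
Define the \textit{clearance}
\begin{equation}
 \delta(\psi,g)=\dist\big(x(\psi,g),\Sigma\big).
\end{equation}
It is continuous, and it is $1$-Lipschitz in $g$ by bi-invariance. We first show that the trim angles can be set at will by self-motion, however degenerate the starting configuration is.

\begin{lemma} \label{lem:unlock}
For every $g\in G$, each connected component of $F^{-1}(g)$ projects onto the whole trim torus $\T^q$.
\end{lemma}

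\begin{proof}
We begin with a property of the core. Let $Q$ be a component of a fiber $E^{-1}(x_0)$, and let $O$ be an open neighborhood of $Q$. We claim that $E(O)$ contains a neighborhood of $x_0$.

The fiber has finitely many components, so we may shrink $O$ until its boundary misses the fiber. Take an open ball $B$ about $x_0$ that misses $E(\partial O)$. Then $E(O)\cap B=E(\overline O)\cap B$ is closed in $B$. Its part in $B\setminus\Sigma$ is open, by the inverse function theorem.

That part is also nonempty. Indeed, $E$ is analytic and surjective, so its nonsingular configurations are dense. The nonempty open set $O\cap E^{-1}(B)$ contains one, so its image has an interior point and cannot lie in $\Sigma$. By (S3), $B\setminus\Sigma$ is connected and dense in $B$. Thus $E(O)\supset B$, which proves the claim.

Now let $M$ be a component of $F^{-1}(g)$. It is compact, so its projection is closed. Let $(\psi_0,\vartheta_0)\in M$, and let $Q$ be the component of $\vartheta_0$ in $E^{-1}(x(\psi_0,g))$. Then $\{\psi_0\}\times Q\subset M$. By (S4), $M$ is open in $F^{-1}(g)$. Hence there are neighborhoods $O'$ of $\psi_0$ and $O$ of $Q$ with
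\begin{equation}
 (O'\times O)\cap F^{-1}(g)\subset M .
\end{equation}
By the claim, $x(\psi,g)\in E(O)$ for all $\psi$ near $\psi_0$. So the projection of $M$ is also open, and it equals $\T^q$.
\end{proof}

In operation, the trim angles will stay in a working set $\Phi\subset\T^q$, which is either an embedded flat closed square or, when $q=1$, all of $\T$. Write
\begin{equation}
 U_g=\{\psi\in\Phi:\delta(\psi,g)>0\}.
\end{equation}

\begin{lemma} \label{lem:controller}
Suppose there is $\delta_1>0$ such that, for every $g$, the set $U_g$ is nonempty and each of its components contains a point with clearance at least $4\delta_1$. Then the chain \eqref{eq:trimmed} is lock-free, and the controller keeps $\psi$ in $\Phi$.

The hypothesis holds if $\Phi$ is a square and $\Phi\setminus U_g$ is finite for every $g$.
\end{lemma}

\begin{proof}
Call a configuration ready if $\psi\in\Phi$ and its clearance is at least $2\delta_1$. By Lemma \ref{lem:unlock}, every component of $F^{-1}(g)$ contains a ready configuration. The degree of the equations of $F^{-1}(g)$ does not depend on $g$, so (S4) gives property (ii) of Definition \ref{def:lockfree}.

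For property (i), we first prepare a finite table of maneuvers. Consider a pair $(\psi,g)\in\Phi\times G$ with $\delta(\psi,g)\ge\delta_1$. There is a polygonal path in $U_g$ from $\psi$ to a point of clearance at least $4\delta_1$, and the clearance has a positive minimum along it. The same path, preceded by a short segment, serves all nearby pairs with slightly smaller clearances. The pairs under consideration form a compact set, so finitely many paths serve them all.

We obtain constants $\ell>0$ and $0<\delta_0\le\delta_1$ with the following property. Each such pair is assigned a path in $\Phi$ that starts at $\psi$ and has length at most $\ell$. Along it $\delta(\cdot,g)\ge2\delta_0$, and at its end $\delta(\cdot,g)\ge3\delta_1$.

Let $g(t)$ solve $\dot g=gu$ from the initial pose. The trim joints alternate between two modes, beginning with the first.
\begin{itemize}
\item \textit{Hold.} Keep $\psi$ fixed until $\delta(\psi,g(t))=\delta_1$.
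\item \textit{Shift.} Take the path assigned to the current pair and follow it to its end at speed $(\ell/\delta_0)|u(t)|$.
\end{itemize}
During a shift, $\int|u|\,dt\le\delta_0$, so the pose moves by at most $\delta_0$. The clearance therefore stays at least $\delta_0$, and it is at least $2\delta_1$ when the shift ends. A hold can end only after $\int|u|\,dt$ has grown by at least $\delta_1$. Thus there are finitely many switches in each bounded time interval.

Put $x(t)=x(\psi(t),g(t))$ and drive the core by
\begin{equation} \label{eq:corelaw}
 \dot\vartheta=J_E(\vartheta)^{-1}\,\big(x^{-1}\dot x\big),
\end{equation}
where $J_E$ is its body Jacobian. While the solution exists, $E(\vartheta(t))=x(t)$. So $\vartheta$ remains in the compact set where $\dist(E(\vartheta),\Sigma)\ge\delta_0$. On that set $J_E$ is invertible with a bounded inverse. The solution therefore exists for all time, and $F(\psi(t),\vartheta(t))=g(t)$. The rule is causal. Both $|\dot\psi|$ and $|x^{-1}\dot x|$ are at most a constant times $|u|$, which gives \eqref{eq:speed}.

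For the last assertion, note that a square with finitely many points removed is connected. The function $g\mapsto\max_{\psi\in\Phi}\delta(\psi,g)$ is continuous and positive on the compact group $G$. We may take $4\delta_1$ to be its minimum.
\end{proof}

\subsection{Proof of Global Exponential Tracking} \label{sec:global}

We now return to an arbitrary connected matrix Lie group.

\begin{theorem} \label{thm:main}
Every connected matrix Lie group $G$ of dimension $d$ has a lock-free chain with at most $d+4$ joints. If $G$ is compact, all the joints are revolute and $C$ in \eqref{eq:speed} is a constant.

For any $0<\varepsilon<\pi$, the controller can be chosen so that, after the initial self-motion, the four trim angles are equal in pairs and stay in $[-\varepsilon,\varepsilon]$. The bound $C$ then depends on $\varepsilon$.
\end{theorem}

\begin{proof}
Let $G$ be compact. If it is a torus, its nonsingular core is already lock-free. Otherwise take a core from Lemma \ref{lem:core}, adding a point to $\Sigma$ if it is empty. In $H=G\times G$, consider
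\begin{equation}
 Z=\{(h,h'):\ hh'^{-1}\in\Sigma\}.
\end{equation}
This set is compact and semialgebraic, has codimension at least two, and is right invariant under the diagonal. The diagonal is the fixed group of the involution that swaps the factors, so $Z$ is admissible.

Let $c_j=(a_j,b_j)$, $j=1,2$, be the circles from Lemma \ref{lem:two}. Applying that lemma at $(g,I)$ shows that, for every $g$, only finitely many pairs $(\phi_1,\phi_2)$ satisfy
\begin{equation} \label{eq:bad}
 a_1(\phi_1)a_2(\phi_2)\,g\,b_2(-\phi_2)b_1(-\phi_1)\in\Sigma .
\end{equation}
Define the chain
\begin{equation} \label{eq:chain}
 F=a_2(-\psi_2)\,a_1(-\psi_1)\,E(\vartheta)\,b_1(\psi_3)\,b_2(\psi_4)
\end{equation}
and the working set
\begin{equation}
 \Phi=\{(\phi_1,\phi_2,\phi_1,\phi_2):\ |\phi_1|,|\phi_2|\le\varepsilon\}.
\end{equation}
On $\Phi$, the core pose $x(\psi,g)$ is the left side of \eqref{eq:bad}. So $\Phi\setminus U_g$ is finite for every $g$, and Lemma \ref{lem:controller} applies.

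For general $G$, place the $p$ joints of \eqref{eq:iwasawa} in front of a lock-free chain for $K$. Write the commanded pose as $(s(t),h(t))$ in these coordinates. The first $p$ joints follow $s(t)$, and the chain for $K$ executes the command $h^{-1}\dot h$. Since \eqref{eq:iwasawa} is a diffeomorphism, $|\dot s|+|h^{-1}\dot h|$ is at most $|u|$ times a continuous function of the pose. A self-motion of the chain for $K$ is a self-motion of the whole chain. Both parts of Definition \ref{def:lockfree} follow, with no additional redundancy.
\end{proof}

We can now carry the law of \cite{PSS} into joint space. In the notation of that paper, $g_{ST}=F(\theta)$ is the pose and $g_{SD}$ is a reference, which we assume locally Lipschitz. The error is $g_{TD}=g_{ST}^{-1}g_{SD}$, and the reference velocity is $\hat V^b_{SD}=g_{SD}^{-1}\dot g_{SD}$. With a gain $k>0$, the law is
\begin{equation} \label{eq:law}
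 u=k\log g_{TD}+g_{TD}\hat V^b_{SD}\,g_{TD}^{-1}.
\end{equation}
To fix the branch, choose a logarithm $\hat\xi_0$ of least norm for the error at the time the law is switched on. Use the branch with $\log e^{s\hat\xi_0}=s\hat\xi_0$ for $0\le s\le1$. On a compact group this is always a shortest logarithm.

\begin{theorem} \label{thm:tracking}
Suppose that the exponential map of $G$ is surjective. Take a lock-free chain, any initial configuration and any $t_0>0$. Perform a self-motion to a ready configuration during $[0,t_0]$, and then execute \eqref{eq:law}. The closed loop has a solution for all time, and for $t\ge t_0$ it satisfies \eqref{eq:speed} and
\begin{equation} \label{eq:decay}
 g_{TD}(t)=\exp\big(e^{-k(t-t_0)}\hat\xi_0\big).
\end{equation}
If $G$ is compact, then
\begin{equation}
 |\hat\xi_0|\le\dist(g_{TD}(0),I)+\int_0^{t_0}|\hat V^b_{SD}|\,dt .
\end{equation}
From a ready configuration one may take $t_0=0$.
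\end{theorem}

\begin{proof}
After $t_0$, the pose obeys $\dot g_{ST}=g_{ST}u$ for every command. As in \cite{PSS}, substituting \eqref{eq:law} gives
\begin{equation}
 \dot g_{TD}=-u\,g_{TD}+g_{TD}\hat V^b_{SD}=-k(\log g_{TD})\,g_{TD}.
\end{equation}
This is solved by \eqref{eq:decay}. The resulting command is locally bounded, so the chain executes it with the bound \eqref{eq:speed}. The last inequality holds because $g_{ST}$ is constant on $[0,t_0]$.
\end{proof}

\subsection{Proof That Redundancy and Discontinuity Are Necessary} \label{sec:necessity}

If $K$ is a torus, \eqref{eq:iwasawa} gives a chain with $d$ joints and no singular configurations. Every other group behaves differently.

Fix a chain $F$ and an initial configuration $\theta_0$. Let $\mathcal U$ be the space of continuous commands on $[0,1]$, with the supremum norm. Let $\pi(u)=g(1)$, where $\dot g=gu$ and $g(0)=F(\theta_0)$.

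\begin{theorem} \label{thm:necessity}
Suppose that the maximal compact subgroup $K$ of $G$ is not a torus.
\begin{itemize}
\item[(a)] For any number $n$ of joints, there is no continuous map $\Lambda:\mathcal U\to\R^n$ with $F\circ\Lambda=\pi$. In particular, no controller that executes all commands depends continuously on the command, even if it has unlimited memory and preview.
\item[(b)] If a causal controller executes all commands from $\theta_0$, then $n\ge d+1$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Integration identifies $\mathcal U$ with the group of $C^1$ paths that start at $I$. Evaluation at time $1$ is a surjective homomorphism with local sections, so $\pi$ is a fiber bundle. Its total space is contractible. Hence the fiber $\Omega$ over $g_0=F(\theta_0)$ has the weak homotopy type of the loop space of $G$.

By \eqref{eq:iwasawa}, the universal cover of $G$ is homotopy equivalent to a nontrivial simply connected compact group. So $\Omega$ has nonzero rational homology in arbitrarily high degrees \cite{Bott}.

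Let $\Gamma(\theta)\in\mathcal U$ be the body velocity produced by moving the joints from $\theta_0$ to $\theta$ along a straight segment in unit time. Then $\Gamma$ is continuous and $\pi\circ\Gamma=F$. If $\Lambda$ exists, then $\Gamma\circ\Lambda$ is a self-map of the bundle that covers the identity of $G$. By the long exact homotopy sequence, its restriction to $\Omega$ is a weak equivalence, and so induces an isomorphism on homology.

This restriction factors through $F^{-1}(g_0)$. That is an analytic subset of $\R^n$, so it is triangulable and has no homology above degree $n$. We have a contradiction.

(b) Consider any execution up to a time $t$, and continue the command with a constant value $v\in\mathfrak g$. By causality, $\theta(t)$ does not depend on $v$. Since $\theta$ is locally Lipschitz, \eqref{eq:execute} gives
\begin{equation}
 J(\theta(t))\,\frac{\theta(t+\tau)-\theta(t)}{\tau}\to v\quad\text{as }\tau\to0^+ .
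\end{equation}
So $J(\theta(t))$ is onto, and $n\ge d$. If $n=d$, every execution solves $\dot\theta=J(\theta)^{-1}u$ within the open set of nonsingular configurations. Then $\theta(1)$ depends continuously on $u\in\mathcal U$, which contradicts (a).
\end{proof}

\subsection{Discussion}

The trim joints do not restore the rank that the core loses at its worst configurations. They keep it from getting there. Seen from the square $\Phi$, the singular poses are finitely many point obstacles that appear, move and vanish as the pose changes. Points cannot enclose anything in a square, so the controller always has a way around them.

The same picture shows why we use two trim parameters. Suppose the trim angles were confined to an arc $\psi(s)$, $0\le s\le1$. Fix $x_0\in\Sigma$, and command the pose path defined by $x(\psi(t),g(t))=x_0$ for $0\le t\le1$. Whatever continuous $s(t)$ the controller chooses, we have $s(t)=t$ at some time, and the core is then at $x_0$.

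Although the core is a special design, property (i) on a compact group tolerates small errors in the axes. Suppose each generator is conjugated by an element close to $I$. Run the same table of maneuvers, computing the nominal clearance from the true pose. That clearance stays at least $\delta_0$. For small enough errors, $\vartheta$ then stays in the compact set where $\dist(E(\vartheta),\Sigma)\ge\delta_0/2$. The perturbed core Jacobian is uniformly invertible there, so \eqref{eq:corelaw}, written with the true kinematics, still works.

\section{Rotations and Rigid Motions} \label{sec:examples}

Each circle in \eqref{eq:chain} costs two joints because it acts on both sides of the core. On $SO(N)$, one side is enough. Below, $GL_0(N,\R)$ is the group of real matrices with positive determinant.

\begin{theorem} \label{thm:rotations}
Let $N\ge3$, and let $G$ have maximal compact subgroup $SO(N)$. This includes $SO(N)$, $SE(N)$ and $GL_0(N,\R)$. Then $G$ has a lock-free chain with $d+2$ joints. If $N=3$, the least number of joints is exactly $d+1$. For $SO(N)$ and $SE(N)$, the bound $C$ in \eqref{eq:speed} is a constant.
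\end{theorem}

\begin{proof}
By the last paragraph of the proof of Theorem \ref{thm:main}, it suffices to construct the chains for $SO(N)$. For $SE(N)$, the joints added there are $N$ translations. Their rates and the angular velocity are bounded by a fixed multiple of $|u|$, so $C$ remains constant.

We use the Euler angles of Hurwitz. Write $\R^j$ for the span of $e_1,\dots,e_j$, and $R_j$ for a rotation in the plane of $e_j$ and $e_{j+1}$. Set
\begin{equation}
 E=M_NM_{N-1}\cdots M_2,\qquad M_m=R_1R_2\cdots R_{m-1},
\end{equation}
where every factor has its own angle. There are $N(N-1)/2$ joints.

The angles of $M_m$ are spherical coordinates for the vector $M_me_m\in S^{m-1}$. They cover the sphere, and they are singular only where the first two entries of $M_me_m$ vanish. The factors to the right of $M_m$ lie in $SO(m-1)$, the stabilizer of $e_m$. By induction along the fibrations $SO(m)\to S^{m-1}$, the chain $E$ is surjective, and it is singular only if $M_me_m\perp\R^2$ for some $m\ge3$.

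In that case $\R^2\subset M_m\R^{m-1}$. So, for $g=E(\vartheta)$, the space $g\R^{m-1}$ contains the plane $M_N\cdots M_{m+1}\R^2$. Each $M_i$ maps $\R^j$ into $\R^{j+1}$, so this plane lies in $\R^{N-m+2}$. Hence $g$ belongs to
\begin{equation}
 Z_m=\{g:\ \dim(g\R^{m-1}\cap\R^{N-m+2})\ge2\}.
\end{equation}
This condition says that $g\R^{m-1}$ does not project onto $\R^N/\R^{N-m+2}$. It is the rank deficiency of an $(m-2)\times(m-1)$ block of a basis matrix for $g\R^{m-1}$. It therefore has codimension two in the Grassmannian, and $Z_m$ has codimension two in $SO(N)$.

Moreover, $Z_m$ is right invariant under the symmetric subgroup $SO(m-1)\times SO(N-m+1)$. So $\Sigma=Z_3\cup\dots\cup Z_N$ makes $E$ a core, and $\Sigma$ is admissible in $H=SO(N)$ itself. Take $c_1,c_2$ from Lemma \ref{lem:two}. By Lemma \ref{lem:controller} with $\Phi=[-\varepsilon,\varepsilon]^2$, the chain
\begin{equation}
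 F=c_2(-\psi_2)\,c_1(-\psi_1)\,E(\vartheta)
\end{equation}
is lock-free.

For $N=3$ we recover the classical fourth gimbal. Here $\Sigma=\{g:ge_3=\pm e_3\}$. Take $F=R_2(-\psi)E(\vartheta)$ and $\Phi=\T$. The clearance vanishes exactly when $R_2(-\psi)e_3=\pm ge_3$, which holds for no angle or for two opposite angles. Every component of $U_g$ contains an angle with $R_2(-\psi)e_3\perp ge_3$. At such an angle the core pose lies in the compact set $\{x:xe_3\perp e_3\}$, which is disjoint from $\Sigma$. So Lemma \ref{lem:controller} applies with one trim joint. By Theorem \ref{thm:necessity}(b), fewer joints are impossible.
\end{proof}

\section{Conclusion}

The redundancy needed to execute arbitrary Cartesian commands does not grow with the group. For every connected matrix Lie group of dimension $d$, the least number of joints in a lock-free chain is $d$ if the maximal compact subgroup is a torus, and lies between $d+1$ and $d+4$ otherwise. When the exponential map is surjective, these chains carry the global convergence of logarithmic feedback from the group to every joint configuration, after one self-motion.

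We have not determined the exact number in general. Already for $SO(4)$, we do not know whether it is seven or eight. The speed bound $C$ comes from compactness, and we give no estimate of its growth with the dimension. In high dimensions the trim joints may also rotate many planes at once, at different integer rates. It would be useful to know how the number of joints trades off against $C$, and how it changes when only plane rotations or two-qubit gates are allowed.

\end{document}
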